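# Exact Joint Dynamic Pricing Is #P-Hard Under Smooth, Connected Horizontal Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells fixed inventories of $n$ substitutable products over a finite season. Akçay, Natarajan and Xu (2010) solved this problem in polynomial time for vertically differentiated products, but obtained no such algorithm for horizontally differentiated ones. We prove two hardness results for computing the optimal revenue to $L$ bits in time polynomial in $L$ and the size of the instance.

First, fix any sequence of choice models, one for each $n$, in which the single-period profit is analytic near zero cost, every product sells at the single-period optimum, and cross effects connect the assortment. Suppose each condition holds with margin $2^{-\mathrm{poly}(n)}$. Then the problem is #P-hard, although only inventories and time-varying arrival probabilities can be chosen. This covers every multinomial logit assortment with polynomially bounded attribute values, as well as classes of mixed logit and linear demand.

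Second, when logit attribute values are part of the input, hardness persists with a constant arrival probability (also an input) or with Poisson arrivals, even if all products but one have a single unit. Both results concern high precision and do not exclude approximation schemes.

*Key words:* dynamic pricing, revenue management, product differentiation, multinomial logit, counting complexity

## 1. Introduction

A seller of perishable substitutes must price them together, because a sale of one product changes the opportunity cost of the others. The resulting dynamic program has a state for every inventory vector. Its size is the usual reason for turning to heuristics, whether the products are flights, rooms or seats.

A large state space does not by itself make a problem hard. Akçay, Natarajan and Xu (2010) showed this for the multi-product dynamic pricing (MPDP) problem. In their vertical ($V$) model, consumers agree on a ranking of the products. Inventories can then be aggregated, and the problem splits into one-dimensional dynamic programs. In their horizontal ($H$) model, which has multinomial logit (MNL) demand, the same aggregation fails. This leaves a basic question. Does horizontal differentiation have some other structure that permits an efficient exact algorithm, perhaps for a well-chosen assortment or a different demand model?

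We give a negative answer for a broad class of models, unless every counting problem in #P can be solved in polynomial time (which would imply P = NP). Optimal revenues are generally irrational, so we call an algorithm *exact* if it returns any requested number $L$ of bits. The algorithm for the $V$ model does this in time polynomial in $L$ and the size of the instance.

Our first result holds separately for each sequence of choice models that satisfies three quantitative conditions: smoothness, positive sales of every product, and connected cross effects. The reduction cannot design consumer preferences. It is handed the choice model and selects only inventories and arrival probabilities. The problem is therefore hard for $n$ perfectly symmetric MNL products. It is also hard for linear demand with the tridiagonal Jacobian of the $V$ model, once every product has a small positive intercept.

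That reduction varies the arrival probability over time. Our second result removes this feature for MNL demand, with attribute values now part of the input. It also covers continuous-time Poisson arrivals.

To our knowledge, these are the first hardness results for the $H$ model. They show that the computational difference between the $V$ and $H$ models is inherent in the two problems. They use exponentially small error tolerances and make no claim about algorithms whose running time is polynomial in the reciprocal of the error.

Section 2 reviews earlier work. Section 3 states the general theorem, and Section 4 applies it to standard models. Section 5 treats stationary logit demand, and Section 6 concludes. Proofs follow the references.

## 2. Related Literature

One stream of work studies structure. The polynomial algorithm of Akçay et al. (2010) is related to the sequential assignment solution of Derman et al. (1972) and to the pricing of heterogeneous objects in Gershkov and Moldovanu (2009). Under MNL demand, Dong et al. (2009) show that optimal prices equal opportunity costs plus a common markup. Suh and Aydin (2011) prove monotonicity of those costs for two products. Computing the costs remains the obstacle, as Su et al. (2026) emphasize. Fluid policies avoid it and come with asymptotic guarantees (Gallego and van Ryzin 1997, Wang and Wang 2022).

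A second stream proves hardness. Static pricing and assortment problems can be NP-hard when preferences are part of the input (Bront et al. 2009, Chen et al. 2014). The closest dynamic results concern online matching. Papadimitriou et al. (2024) prove PSPACE-hardness of approximating the optimal online value within some constant. Teng and Yang (2026) prove APX-hardness for identically distributed arrivals, and #P-hardness for the prophet secretary problem. The matching results tolerate much larger errors than ours, but they encode the hard instance in which products each customer accepts. The $H$ model offers no such freedom: all customers have the same choice model, and the static problem has a closed-form solution.

We borrow three general techniques. These are polynomial interpolation in counting reductions (Valiant 1979b), recovery of the leading term of a degeneration by interpolation (Bini 1980), and numerical analytic continuation (Ko 1991, Trefethen 2020). Our contribution is the construction that makes a fixed Bellman equation carry out the required computation.

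## 3. Exact Pricing for a General Choice Model

### 3.1. The Dynamic Program and the Computational Problem

Periods are indexed backward from $T$. In period $t$, one customer arrives with probability $\lambda_t$. At prices $p\ge 0$, she buys product $j$ with probability $\alpha_j(p)$. For a set $S$ of available products and opportunity costs $c$, let

$$\Phi_S(c)=\sup\Big\{\sum_{j\in S}\alpha_j(p)(p_j-c_j):\ \alpha_j(p)=0\text{ for }j\notin S\Big\},$$

where infinite prices are allowed if needed to shut off demand. Write $\Phi$ when all products are available. The optimal revenue satisfies $V_0=0$ and

$$V_t(x)=V_{t-1}(x)+\lambda_t\,\Phi_{\{j:x_j>0\}}\big(\Delta V_{t-1}(x)\big),\qquad \Delta_jV_t(x)=V_t(x)-V_t(x-e_j). \tag{1}$$

The *exact MPDP problem* asks for a rational number within $2^{-L}$ of $V_T(x)$. The integers $n,T,x_j,L$ are given in unary, and the rational numbers $\lambda_t\in[0,1]$ in binary. Hardness refers to deterministic polynomial-time Turing reductions.

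### 3.2. Regular Choice Models

Define
$$s_j=-\partial_j\Phi(0),\qquad A_{ij}=\partial_i\partial_j\Phi(0).$$
By the envelope theorem, $s_j$ is the purchase probability of product $j$ at the optimal prices when inventory is ample. The number $-A_{ij}$ is the response of that probability to the opportunity cost of product $i$.

**Definition 1.** A sequence of choice models, one for each number $n$ of products, is *regular* if the following hold for some $\delta=2^{-\mathrm{poly}(n)}\le1$.

- **(R1) Smoothness.** $\Phi$ extends holomorphically to the polydisc $\{c\in\mathbb C^n:\|c\|_\infty<\delta\}$, where $|\Phi|\le1/\delta$.
- **(R2) Horizontal differentiation.** $s_j\ge\delta$ for every $j$.
- **(R3) Connectedness.** The graph on the products with edges $\{ij:|A_{ij}|\ge\delta\}$ is connected.

Condition (R2) says that every product finds buyers even when nothing is scarce. In the $V$ model, only the best product does.

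### 3.3. Hardness for Every Regular Model

**Theorem 1.** *For every regular sequence of choice models, the exact MPDP problem is #P-hard. So is computing the marginal values $\Delta_jV_T(x)$ to $L$ bits.*

**Proof.** See Appendix EC.2.

The proof studies small deviations from the revenue earned with ample inventory. It has three steps.

1. Staggered inventories make each product sensitive to a different group of symmetric functions of the arrival probabilities. This lets us simulate any terminal value that is a sum of one-product functions.
2. Suitable periods cancel the linear part of the value function and leave its quadratic part. Repeating this along the graph in (R3) produces a function that is multiplicative across products.
3. We use that function to multiply arbitrary sums of one-product functions. A product of such sums can test whether the units sold form a perfect matching of a given graph.

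The algebra uses arrival probabilities outside $[0,1]$. We reach them by interpolation, so every instance actually solved is a valid pricing problem.

## 4. Pricing of Differentiated Products

In the linear random utility framework of Akçay et al. (2010), product $j$ gives utility $\theta q_j-p_j+\mu\xi_j$, with independent Gumbel terms $\xi_j$. For $\mu>0$,

$$\alpha_j(p)=\mathbb E_\theta\left[\frac{e^{(\theta q_j-p_j)/\mu}}{1+\sum_i e^{(\theta q_i-p_i)/\mu}}\right].$$

The $H$ model has constant $\theta$. The $V$ model has $\mu=0$ and uniform $\theta$.

**Corollary 2.** *The exact MPDP problem is #P-hard for each fixed sequence of models of the following kinds.*

*(a) MNL demand with fixed $\theta$ and $\mu>0$, and any attribute values with $|q_j|\le\mathrm{poly}(n)$. Computing optimal prices to $L$ bits is then also #P-hard.*

*(b) Mixed logit demand with fixed $\mu>0$, a fixed common attribute value $q_j=q$, and a fixed log-concave density for $\theta$ on a bounded interval.*

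*(c) Linear demand $\alpha(p)=a-Bp$ on the prices $p\ge0$ that give valid probabilities, subject to the following. The matrix $B$ is symmetric positive definite. The entries of $B$ and $B^{-1}$ have absolute value at most $2^{\mathrm{poly}(n)}$. The numbers $a_j$, $(B^{-1}a)_j$ and $2-\sum_ja_j$ are at least $2^{-\mathrm{poly}(n)}$, as is $|B_{ij}|$ on the edges of some spanning tree.*

**Proof.** See Appendix EC.3.

Part (c) locates the source of tractability in the $V$ model. On quality-aligned prices, that model is linear, with tridiagonal $B$ and $a=e_1$. Replace $a$ by $e_1+2^{-n}\mathbf 1$. The Jacobian is unchanged and substitution still occurs only between neighbors, but the problem becomes #P-hard. The $V$ model escapes Theorem 1 because its lower-quality products lie exactly on the boundary of zero demand, where (R1) and (R2) fail.

A condition like (R3) is also needed. With independent demands, (1) separates into single-product problems.

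## 5. Pricing Under Stationary Logit Demand

In continuous time, a varying arrival rate can be removed by changing the clock. One might therefore suspect that Theorem 1 depends on the discretization of time. For logit demand, hardness does not.

**Theorem 3.** *Consider the $H$ model with $\theta=\mu=1$ and rational attribute values in $[1,7]$ given as input. Let $n$ products have one unit each, and let one further product be in unlimited supply. Let $T=n+1$ and $\lambda_t=\lambda$ for all $t$, with $\lambda$ given as input. Computing the optimal revenue to $L$ bits is #P-hard. The same holds in continuous time with Poisson arrivals of rate $\lambda$.*

**Proof.** See Appendix EC.4.

This proof uses a different mechanism. The single-period logit profit is given by the Lambert function $W$, the inverse of $v\mapsto ve^v$, which has a square-root branch point at $-1/e$. We use the branch point first to isolate the sales paths on which all $n$ scarce products sell out. We use it again to select the paths that split those products into triples with a prescribed sum.

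## 6. Conclusions

The results have three implications for the design of pricing methods, assuming that #P-hard problems have no polynomial-time algorithms.

(1) No aggregation of inventories, or other reformulation, gives a polynomial-time exact algorithm for a regular sequence of choice models.

(2) A simple demand system does not make the dynamic problem easy. Symmetric logit demand and nearest-neighbor linear demand are both hard, although their static problems have explicit solutions.

(3) Further exactly solvable classes must violate a regularity condition, as the $V$ model does, or restrict inventories or arrivals. For logit demand, stationarity and single units of the scarce products are not sufficient restrictions.

Our reductions use very small arrival probabilities in some or all periods, and they read the answer from distant digits of the revenue. They do not show that good heuristics lose much revenue. They also leave open the exact complexity of the $H$ model when a customer arrives in every period.

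# Appendix: Proofs

## EC.1. Numerical Conventions

A quantity is *bounded* if its absolute value is at most $2^{\mathrm{poly}}$. It is *moderate* if its reciprocal is also bounded. The polynomial is in the size of the counting instance and does not depend on the requested precision. All degrees and numbers of steps are polynomial in that size. Numerical $O(\cdot)$ terms hide bounded constants. In a formal series, $O(\eta^a)$ denotes terms of order at least $a$.

To *compute* a number means to find $L$ bits of it in time polynomial in $L$ and the size, using the pricing oracle. Real inputs are replaced by sufficiently accurate rationals. We use three standard facts.

**(F1)** A polynomial can be recovered from its values at sufficiently many bounded, moderately spaced nodes. Lagrange's formula magnifies errors by a bounded factor. The same holds for a fixed number of variables, and for Laurent polynomials at moderate nodes.

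**(F2)** Suppose a univariate polynomial of degree $d$ has bounded coefficients, and has either a moderate coefficient or a moderate value at a bounded point. By (F1), it is moderate at all but at most $d$ integers in any polynomial range. Given polynomially many such polynomials, we can therefore find by trial polynomially many positive integers at which all are moderate.

**(F3)** If a function is holomorphic and bounded on a disc of moderate radius, one-sided finite differences compute its Taylor coefficients at the center.

## EC.2. Proof of Theorem 1

### EC.2.1. Expansion of the Bellman Operator

Let $\widetilde V_t(x)=V_t(x)-\Phi(0)\sum_{i\le t}\lambda_i$. By induction, $V_t(x)$ does not depend on $x_j$ once $x_j\ge t$, and $\widetilde V_t(t,\dots,t)=0$. We use the oracle only to obtain $\widetilde V_t(x)$. This is a telescoping sum of at most $nt$ marginal values, so the second assertion of the theorem follows from the same proof as the first.

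Index states by the vector $k\in\mathbb N^n$ of units sold, and write $|k|=\sum_jk_j$. Define

$$\nabla_jf(k)=f(k+e_j)-f(k),\qquad D=\sum_js_j\nabla_j,$$
$$\Psi(y)=\Phi(-y)-\Phi(0)=s\cdot y+\tfrac12y^{\mathsf T}Ay+\cdots,\qquad \mathcal B_\lambda f=f+\lambda\Psi(\nabla f).$$

While all products are in stock, (1) applies $\mathcal B_{\lambda_t}$ to the function $k\mapsto\widetilde V_{t-1}(x-k)$. We call $\mathcal B_\lambda$ a *step of size* $\lambda$, and allow any real size.

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_h)$, let $\mathcal B_{\boldsymbol\lambda}$ apply these steps in order. Using the Taylor series of $\Psi$, define

$$Q_r(g;\boldsymbol\lambda)=[\eta^r]\,\big(\mathcal B_{\boldsymbol\lambda}(\eta g)\big)(0),$$

where $[\eta^r]$ extracts a coefficient. Only the values $g(k)$ with $|k|\le h$ matter, and $\|g\|$ denotes their largest modulus. A function is *separable* if it has the form $\sum_jg_j(k_j)$. Such functions are specified by tables of the $g_j$.

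**Lemma EC.1.** *(a) $Q_r$ is a polynomial, homogeneous of degree $r$ in $g$ and of degree at most $r$ in each $\lambda_t$. For bounded $\boldsymbol\lambda$ there is a bounded $C$ such that $|Q_r|\le(C\|g\|)^r$. If $C\|g\|\le\frac12$, then*
$$\mathcal B_{\boldsymbol\lambda}g(0)=\sum_{d\le r}Q_d(g;\boldsymbol\lambda)+O(\|g\|^{r+1}).$$

*(b) Let $P(z)=\prod_i(1+\rho_iz)$. Then*
$$[\Lambda^r]\,Q_r\big(g;(\boldsymbol\rho,\Lambda,\boldsymbol\lambda)\big)=Q_r\big(DP(D)g;\boldsymbol\lambda\big).$$

**Proof.** Each occurrence of $\lambda_t$ multiplies a series with no constant term in $\eta$. Hence its degree in any monomial never exceeds that of $\eta$. Homogeneity is immediate.

By (R1) and Schwarz's lemma, $|\Psi(y)|\le2\|y\|_\infty/\delta^2$ on the polydisc. Put $C=(4/\delta)\prod_t(1+4|\lambda_t|/\delta^2)$. If $\|\eta g\|\le1/C$, every iterate has norm at most $\delta/4$. Cauchy's estimates give (a). They hold for complex arguments too, so $Q_r$ has a bounded Lipschitz constant on bounded inputs.

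For (b), $\mathcal B_\Lambda\mathcal B_{\boldsymbol\rho}(\eta g)$ equals $\Lambda\eta\,DP(D)g$ plus terms $\Lambda^a\eta^d$ with $a<d$. Those terms cannot contribute to $\Lambda^r\eta^r$ in later steps. ∎

Let $C_j=\Phi(0)-\Phi_{[n]\setminus\{j\}}(0)$ be the single-period loss when product $j$ is out of stock.

**Lemma EC.2.** *Each $C_j$ is positive and moderate, and we can compute $C_j$, $s$ and $A$.*

**Proof.** Prices that shut off product $j$ are also feasible for the full assortment. With $y=\delta^4/4$, Cauchy's estimates give
$$0\le\Phi_{[n]\setminus\{j\}}(0)\le\Phi(ye_j)\le\Phi(0)-\delta y+2y^2/\delta^3.$$
Thus $\delta^5/8\le C_j\le1/\delta$.

A one-period instance gives $C_j$. A two-period instance with one unit of each product in $J$, and two units of the others, gives
$$\widetilde V_2=\lambda_2\Psi\Big(-\lambda_1\sum_{j\in J}C_je_j\Big).$$
Apply (F3) in $\lambda_1$ for all $J$ with $|J|\le2$. ∎

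We can therefore find a spanning tree with $|A_{ij}|\ge\delta/2$ on every edge. Fix such a tree.

### EC.2.2. Separable Terminal Values

**Lemma EC.3.** *For bounded separable $b$ and bounded $\boldsymbol\lambda\in\mathbb R^h$, we can compute $Q_r(b;\boldsymbol\lambda)$.*

**Proof.** Set
$$N=n(h+1),\quad m=2N,\quad K=(r+1)(N^2+N+1),$$
$$T=K+m+1+h,\qquad x_j=T-j(h+1).$$
Periods $1,\dots,K$ have arrival probability $\varepsilon$, which is chosen last. No hidden constant depends on $\varepsilon$.

*Step 1: the value at time $K$.* Let $\varphi_{j,t}(y)$ be $\widetilde V_t$ when product $j$ has $y$ units and all other products are ample. Then $\varphi_{j,t}(0)=-t\varepsilon C_j$, and for $y\ge1$,
$$\varphi_{j,t}(y)=\varphi_{j,t-1}(y)+\varepsilon\Psi\big((\varphi_{j,t-1}(y-1)-\varphi_{j,t-1}(y))e_j\big).$$
As in Lemma EC.1, these functions are holomorphic and bounded on a disc of moderate radius in $\varepsilon$. Induction gives $\varphi_{j,t}(y)=0$ for $y\ge t$, and
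$$\varphi_{j,t}(y)=-C_js_j^{\,y}\binom t{y+1}\varepsilon^{y+1}+O(\varepsilon^{y+2}). \tag{EC.1}$$

Put $g_j(k_j)=\varphi_{j,K}(x_j-k_j)$, which the oracle computes. It vanishes for
$$k_j<k_j^*:=m+1-(j-1)(h+1).$$
The states reachable at time $K$ satisfy $|k|\le m+h+1$. Each has at least $K-N>0$ units of every product. Since $k_i^*+k_j^*>m+h+1$, at most one product in such a state is not ample. On these states we therefore have, exactly,
$$\widetilde V_K(x-k)=g(k):=\sum_jg_j(k_j).$$
By (EC.1), $\|g\|=O(\varepsilon^{K-N})$, and $g_j(k_j^*)/\varepsilon^K$ is moderate.

*Step 2: shaping the value.* We seek $P(z)=\sum_{i=m-N+1}^ma_iz^i$ such that
$$DP(D)g_j(l)=\varepsilon^Kb_j(l),\qquad 1\le j\le n,\quad 0\le l\le h. \tag{EC.2}$$
In equation $(j,l)$, the coefficient of $a_i$ is $D^{i+1}g_j(l)$. It is zero for $i<i(j,l):=m-(j-1)(h+1)-l$. At $i=i(j,l)$ it equals $s_j^{i+1}g_j(k_j^*)$.

The indices $i(j,l)$ run once through $m-N+1,\dots,m$, so the system is triangular. After division by $\varepsilon^K$, its diagonal is moderate and its entries are $O(\varepsilon^{-N})$. We can thus compute its solution, and $a_i=O(\varepsilon^{-N^2})$.

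For $\nu=0,\dots,r$, define
$$P_\nu(z)=\prod_{i=1}^m\Big(1+\frac{iz}{m+1}\Big)+\nu\varepsilon^{N^2+1}P(z).$$
On $[0,1]$, the monic polynomial $z^mP_\nu(-1/z)$ is within $O(\varepsilon)$ of $\prod_i(z-i/(m+1))$. For small $\varepsilon$, its signs alternate at the points $(i+\frac12)/(m+1)$, $0\le i\le m$. Hence $P_\nu(z)=\prod_i(1+\rho_{\nu i}z)$ with all $\rho_{\nu i}\in(0,1)$. Bisection computes these numbers.

*Step 3: extracting $Q_r$.* Give periods $K+1,\dots,T$ the arrival probabilities $(\boldsymbol\rho_\nu,\Lambda,\boldsymbol\lambda')$, where $\Lambda\in[0,1]$ and
$$\boldsymbol\lambda'=\tfrac12\mathbf 1+\tau(\boldsymbol\lambda-\tfrac12\mathbf 1).$$
These are valid probabilities for $\tau$ in an interval of moderate length. By Lemma EC.1(a), the oracle value $\widetilde V_T(x)$ is within $O(\varepsilon^{(K-N)(r+1)})$ of $\sum_{d\le r}Q_d(g;(\boldsymbol\rho_\nu,\Lambda,\boldsymbol\lambda'))$, a polynomial in $(\Lambda,\tau)$.

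Interpolate, set $\tau=1$, and take the coefficient of $\Lambda^r$. By Lemma EC.1(b), this gives $Q_r(DP_\nu(D)g;\boldsymbol\lambda)$ with an error of the same order.

By (EC.2), $DP_\nu(D)g=DP_0(D)g+\nu\varepsilon^{K+N^2+1}b$ for $|k|\le h$. The $r$th finite difference in $\nu$ is therefore
$$r!\,\varepsilon^{r(K+N^2+1)}Q_r(b;\boldsymbol\lambda).$$
Finally,
$$(K-N)(r+1)-r(K+N^2+1)=N^2+1.$$
Division thus gives $Q_r(b;\boldsymbol\lambda)$ with error $O(\varepsilon)$. Take $\varepsilon=2^{-L-\mathrm{poly}}$. ∎

### EC.2.3. A Multiplicative Terminal Value

**Lemma EC.4.** *Let $\Gamma(k)=\prod_j\gamma_j^{k_j}$, with $\gamma\in\mathbb R^n$ bounded. For bounded separable $b$ and bounded $\boldsymbol\lambda\in\mathbb R^h$, we can compute $Q_r(\Gamma+b;\boldsymbol\lambda)$.*

**Proof.** Take a walk $j_1,\dots,j_E$ in the spanning tree that visits every product, with $E=2^R\le4n$. Attach a parameter $y_p$ to each position $p$. For a multiset $I$ of positions, let
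$$z_I(k)=\prod_{p\in I}y_p^{k_{j_p}}.$$
Then $\nabla z_I=u_Iz_I$ for a vector $u_I$ that is polynomial in $y$. Also $Dz_I=\omega_Iz_I$ with $\omega_I=s\cdot u_I$, and $z_Iz_J=z_{I+J}$.

At level $l$, divide the walk into consecutive *blocks* of length $2^l$. Two blocks are *siblings* if together they form a block of level $l+1$.

*Step 1: reduction to good parameters.* Call $y$ *good* if the following hold at every level $l<R$.

- The numbers $0$, $\omega_I$ and $\omega_{I+J}$ have moderate pairwise differences. Here $I$ ranges over blocks and $\{I,J\}$ over unordered pairs of blocks, including $I=J$.
- The number $u_I^{\mathsf T}Au_J$ is moderate whenever $I$ and $J$ are siblings.

Each of these polynomially many conditions holds at a known point of $\{1,2\}^E$. For the first kind, choose a position where the two multisets have different multiplicities. Set its parameter to 2 and all others to 1. The difference is then a nonzero integer multiple of some $s_j$. For the second kind, set to 2 only the parameters of the last position $p$ of the earlier block and of position $p+1$. The value is then $A_{j_pj_{p+1}}$.

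Pass a polynomial curve $y(\tau)$ through these points at $\tau=1,2,\dots$, with $y(0)$ chosen so that $z_{[E]}=\Gamma$. By (F2), we can find polynomially many integers $\tau$ at which $y(\tau)$ is good. Since $Q_r(z_{[E]}+b;\boldsymbol\lambda)$ is a polynomial in $\tau$, it suffices by (F1) to compute it for good $y$.

*Step 2: merging blocks.* Start from the separable function
$$f_0=\eta^E\sum_pz_{\{p\}}+\eta^{3E-2}\hat b,$$
where the separable function $\hat b$ is chosen later. We construct $R$ rounds of steps. After $l$ rounds, with $e=2^{R-l}$, the function will be
$$f=\eta^e\sum_{I\text{ at level }l}\kappa_Iz_I+\eta^{3e-2}\Pi_l(D)\hat b+O(\eta^{3e}). \tag{EC.3}$$
The $\kappa_I$ will be moderate. The polynomial $\Pi_l$ will have bounded coefficients and a moderate leading coefficient. Neither will depend on $\hat b$.

This holds for $l=0$. Suppose it holds with $e\ge2$. The next round has three parts.

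*(i) Cancel the linear terms.* Apply a step of size $\rho$, followed by a step of size $-1/\omega_I$ for each block $I$. The term of order $\eta^e$ vanishes. Cubic terms and nonlinear terms involving $\hat b$ are $O(\eta^{3e})$, because $4e-2\ge3e$.

The quadratic part of $\Psi$ creates $\eta^{2e}$ times a combination of the functions $z_{I+J}$. For $I\ne J$, the coefficient of $z_{I+J}$ is
$$\kappa_I\kappa_J\,(u_I^{\mathsf T}Au_J)\Big[\rho\prod_{I'}\Big(1-\frac{\omega_{I+J}}{\omega_{I'}}\Big)+(1+\rho\omega_I)(1+\rho\omega_J)K_{IJ}\Big].$$
The first summand comes from the step $\rho$. The second collects the later steps, with $K_{IJ}$ bounded and independent of $\rho$. The bracket is moderate at $\rho=-1/\omega_I$. By (F2), choose a positive integer $\rho$ that makes it moderate for all sibling pairs.

*(ii) Remove unwanted products.* Apply a step of size $-1/\omega_{I+J}$ for each pair that is not a sibling pair, including $I=J$. This removes those terms and multiplies the sibling coefficients by moderate numbers. The function is now $O(\eta^{2e})$, so new nonlinear terms are $O(\eta^{4e})$.

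*(iii) Rescale.* Apply a step of size $\eta^{-3e/2}$. The result is $\eta^{-3e/2}Df+O(\eta^{2e})$. This has the form (EC.3) with $e/2$ in place of $e$.

Each new $\kappa$ is the product of two old ones and a moderate factor. There are $R=O(\log n)$ rounds, so all remain moderate. The leading coefficient of $\Pi_l$ is a product of moderate step sizes.

After the last round,
$$f=\eta\big(\kappa z_{[E]}+\Pi_R(D)\hat b\big)+O(\eta^3).$$
Forward substitution in each coordinate gives a bounded $\hat b$ with $\Pi_R(D)\hat b=\kappa b$ for $|k|\le h$. Let $\boldsymbol\rho(\eta)$ list all the steps of the $R$ rounds. Then
$$\kappa^rQ_r(z_{[E]}+b;\boldsymbol\lambda)=[\eta^r]\sum_{d\ge1}Q_d\big(f_0;(\boldsymbol\rho(\eta),\boldsymbol\lambda)\big). \tag{EC.4}$$

*Step 3: truncating the sum.* Replace $f_0$ by $\xi f_0$, so that $\xi$ records the degree $d$. The same cancellations occur for every $\xi$. We claim that after $l$ rounds, each monomial $\xi^d\eta^a$ satisfies $d\le4^la$.

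This holds initially, and steps whose size is independent of $\eta$ preserve it. In part (iii), every monomial of $\Psi(\nabla f)$ has $a\ge2e$. Its new exponent is $a-3e/2\ge a/4$, which proves the claim.

Only $d\le E^2r$ therefore contributes to (EC.4). The truncated sum is a Laurent polynomial in $\eta$ of polynomial degree. Lemma EC.3 evaluates it at $\eta=1,2,\dots$, and (F1) gives the required coefficient. ∎

### EC.2.4. Multiplying Separable Functions

Two-color the spanning tree. Let $Y$ be the larger color class and $X$ the other. Then $|Y|\ge n/2$, and every product in $Y$ has a neighbor in $X$.

**Lemma EC.5.** *Let $\ell_1,\dots,\ell_M$ be bounded separable functions of the coordinates in $Y$. We can compute*
$$[\xi^r]\,\big((D+\xi\ell_M)\cdots(D+\xi\ell_1)1\big)(0), \tag{EC.5}$$
*where each $\ell_a$ acts by multiplication.*

**Proof.** Choose a bounded vector $w$, supported on $X$, such that $s\cdot w=1$ and $(Aw)_j$ is moderate for every $j\in Y$. By (F2), we can take $w_i$ proportional to $\tau^i$ for a suitable positive integer $\tau$. Define
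$$\Gamma_u(k)=\prod_{i\in X}(1+uw_i)^{k_i},\qquad \mathcal L=\sum_{j\in Y}(Aw)_j\nabla_j.$$

Let $b$ be a separable function of the coordinates in $Y$. Start the recursion from $\zeta\Gamma_u+\eta b$ and work modulo $\zeta^2$. The iterates have the form $b_t+\zeta\Gamma_uF_t$, where $b_t$ and $F_t$ depend only on the coordinates in $Y$. We have $b_0=\eta b$, $F_0=1$, $b_t=\mathcal B_{\lambda_t}b_{t-1}$, and
$$F_t=F_{t-1}+\lambda_t\Big[u\sum_{i\in X}w_i\,\partial_i\Psi(\nabla b_{t-1})\,F_{t-1}+\sum_{j\in Y}\partial_j\Psi(\nabla b_{t-1})\,\nabla_jF_{t-1}\Big].$$

We use only the step sizes $1$ and $-1/u$. Substitute $\eta=\xi/u$ and write $b_t=(\xi/u)\beta_t$. Each coefficient of $\beta_t$ in $\xi$ is a polynomial in $1/u$. Coefficientwise in $\xi$,
$$\beta_t=\beta_{t-1}+\lambda_t\big(D\beta_{t-1}+O(1/u)\big),$$
$$F_t=\big[1+\lambda_t\big(u+D+\xi(\mathcal L\beta_{t-1})+O(1/u)\big)\big]F_{t-1}.$$
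To leading order in $u$, the two sizes act as follows.

- A step of size $1$ multiplies $F$ by $u$ and replaces $\beta$ by $(1+D)\beta$.
- A step of size $-1/u$ leaves $\beta$ unchanged and applies $-u^{-1}(D+\xi(\mathcal L\beta))$ to $F$.

Let $\boldsymbol\lambda(u)$ consist of $M$ repetitions of the following pattern: $M$ steps of size $1$, then one of size $-1/u$. In repetition $a$, the multiplier $\mathcal L\beta$ is, to leading order, $\mathcal L(1+D)^{aM}b$.

Choose $b$ so that this multiplier equals $\ell_a$ whenever all $k_j<M$. To do so, solve for each $b_j$ by forward substitution. The equation indexed by $(a,k_j)$ involves $b_j$ only at arguments up to $aM+k_j+1$. Its coefficient at that argument is the moderate number $(Aw)_js_j^{aM}$. These last arguments are distinct, so a bounded solution exists. No other values of $\ell_a$ enter (EC.5).

The coefficient $[\eta^r]F(0)$ of the final iterate is thus a Laurent polynomial in $u$. Its coefficient of $u^{r+M^2-M}$ is $(-1)^M$ times (EC.5). By homogeneity,
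$$[\eta^r]F(0)=[\eta^r]\,Q_{r+1}\big(\Gamma_u+\eta b;\boldsymbol\lambda(u)\big).$$
Lemma EC.4 and interpolation in $(\eta,u)$ complete the proof. ∎

### EC.2.5. Counting Perfect Matchings

Counting the perfect matchings of a bipartite graph is #P-hard (Valiant 1979a). Take such a graph with $m$ vertices on each side. Let $n$ be twice its number of edges, and identify the edges with distinct products in $Y$. Number the vertices $1,\dots,2m$, and set
$$\ell_a(k)=\begin{cases}\sum_{j\ni a}s_j^{-1}\mathbf 1\{k_j\ge1\},&a\text{ on the left},\\[2pt] \sum_{j\ni a}\mathbf 1\{k_j\ge1\},&a\text{ on the right},\end{cases}$$
where the sums run over the edges incident to $a$. Put $\ell_a=0$ for $2m<a\le3m$.

Lemma EC.5, with $M=3m$ and $r=2m$, computes $D^mG(0)$ for $G=\prod_{a\le2m}\ell_a$.

If $G(k)\ne0$, the support of $k$ covers every vertex. When $|k|\le m$, this forces $k$ to be the indicator of a perfect matching. In that case $G(k)=\prod_{j:k_j=1}s_j^{-1}$. The coefficient of this $G(k)$ in $D^mG(0)$ is $m!\prod_{j:k_j=1}s_j$. Hence
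$$D^mG(0)=m!\times(\text{number of perfect matchings}).$$
The lemmas are nested a fixed number of times, so the reduction runs in polynomial time. ∎

## EC.3. Proof of Corollary 2

We verify Definition 1 in each case.

**Proof of (a).** Put $w_j=e^{\theta q_j/\mu-1}$ and $\bar w=\sum_jw_j$. The static logit solution (Dong et al. 2009, Li and Huh 2011) is
$$\Phi(c)=\mu W\Big(\sum_jw_je^{-c_j/\mu}\Big). \tag{EC.6}$$
For $\|c\|_\infty<\mu/2$, the argument lies in the right half-plane, which gives (R1). For $i\ne j$,
$$s_j=w_jW'(\bar w),\qquad A_{ij}=w_iw_jW''(\bar w)/\mu.$$
These are moderate, because $W'=e^{-W}/(1+W)$, $W''=-e^{-2W}(2+W)/(1+W)^3$, and $0<W(\bar w)\le\log(1+\bar w)$.

Optimal prices determine marginal values through equation (38) of Akçay et al. (2010):
$$\Delta_jV_{t-1}(x)=p_j-\mu\Big(1+\sum_ie^{(\theta q_i-p_i)/\mu}\Big).$$
Hardness of prices therefore follows from Theorem 1.

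**Proof of (b).** Rescale so that $\mu=1$. Let $\sigma$ be the logistic function, $G(z)=\mathbb E\,\sigma(\theta q-z)$, and $g=-G'$. The density $g$ is log-concave because convolution preserves log-concavity. Hence $G/g$ is nonincreasing.

Write $p_j=z-\log\pi_j$, where $\pi$ is the vector of market shares conditional on a purchase. The purchase probability is $G(z)$. Maximizing over $\pi$ gives
$$\Phi(c)=\chi\Big(\log\sum_je^{-c_j}\Big),\qquad\chi(a)=\max_zG(z)(z+a).$$
The maximizer solves $G(z)/g(z)-z=a$. The left side has derivative at most $-1$, so the solution is unique, $\chi'=G$, and $0\le\chi''\le g$. The markup $G/g$ is at least 1, so prices are positive near $c=0$.

At $a=\log n$, we have $-\log n\le z\le O(1)$. Thus $G(z)$ is bounded below by a positive constant and $g(z)\ge n^{-O(1)}$. Since $G$ is holomorphic and uniformly bounded for $|\mathrm{Im}\,z|<1$, the inverse function theorem gives (R1) with radius $n^{-O(1)}$. Finally, $s_j=G/n$, and for $i\ne j$,
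$$-n^2A_{ij}=\chi'-\chi''\ge G-g=\mathbb E\,\sigma(\theta q-z)^2\ge G^2.$$

**Proof of (c).** The unconstrained maximizer $(B^{-1}a+c)/2$ is feasible throughout a cube of moderate radius around $c=0$. There,
$$\Phi(c)=\tfrac14(a-Bc)^{\mathsf T}B^{-1}(a-Bc).$$
Thus $s=a/2$ and $A=B/2$. ∎

## EC.4. Proof of Theorem 3

We first record a standard form of numerical analytic continuation.

**Lemma EC.6.** *Consider discs with centers $z_0,\dots,z_J$ and moderate radii $r_0,\dots,r_J$. Suppose $J$ is at most logarithmic in the size, $|z_{i+1}-z_i|\le r_i/2$, and $r_{i+1}\le2r_i$. Let $f$ continue holomorphically along the discs, with $|f|\le C$ for a bounded $C$. If we can compute $f$ on a real interval of moderate length starting at $z_0$, then we can compute $f(z_J)$ and $f'(z_J)$.*

**Proof.** Suppose the scaled coefficients $r_i^kf^{(k)}(z_i)/k!$ are known within $C2^{-M}$ for $k<M$, where 20 divides $M$. They approximate $f$ within $8C(3/4)^M$ on $|z-z_i|\le3r_i/4$.

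Apply Cauchy's estimate on the circle of radius $r_i/4$ about $z_{i+1}$. It gives the scaled $k$th coefficient there within $8^{k+1}C(3/4)^M$. For $k<M/20$, this is at most $C2^{-M/20}$.

Each disc thus costs a factor of 20 in the number of bits. Start with (F3), and note that $20^J$ is polynomial. ∎

Let $\psi(y)=W'(-1/e+y)$. For a permutation $\pi$ of $[n]$, put $S_k^\pi=\{\pi(1),\dots,\pi(k)\}$. Write $w(S)=\sum_{j\in S}w_j$.

**Lemma EC.7.** *With an oracle for either problem in Theorem 3, we can compute*
$$\mathcal R(w)=\sum_\pi\prod_{k=1}^n\psi\big(w(S_k^\pi)\big)\qquad\text{for }w\in[200,300]^n.$$

**Proof.** Give the scarce products weights $e^{q_j-1}=w_j$. Give the unlimited product weight $b=ve^v$, with $v\in[1,2]$. All attribute values lie in $[1,7]$. Let $S$ be the set of scarce products in stock. By (EC.6), $V_t(\emptyset)=t\lambda v$, and for $S\ne\emptyset$,
$$V_t(S)=V_{t-1}(S)+\lambda W\Big(b+\sum_{j\in S}w_je^{V_{t-1}(S\setminus j)-V_{t-1}(S)}\Big). \tag{EC.7}$$

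Now treat $v$ and $b$ as independent complex variables with $|v|<3$ and $|b|<61$. If all values at time $t-1$ have modulus at most $1/4$, each exponential has real part greater than $1/2$. The argument of $W$ then has positive real part and modulus at most $600n$. By induction, for $|\lambda|\le1/\mathrm{poly}(n)$, all values have modulus at most $1/4$ and are holomorphic in $(\lambda,v,b)$.

Let $U_t(S)=\partial V_t(S)/\partial v$. Then $U_t(\emptyset)=t\lambda$, and
$$U_t(S)=U_{t-1}(S)+\lambda\sum_{j\in S}\big(w_jW'(b+w(S))+O(\lambda)\big)\big(U_{t-1}(S\setminus j)-U_{t-1}(S)\big).$$
Induction gives
$$U_t(S)=\binom t{|S|+1}\lambda^{|S|+1}\,\mathcal C(S)+O(\lambda^{|S|+2}), \tag{EC.8}$$
where $\mathcal C(\emptyset)=1$ and $\mathcal C(S)=W'(b+w(S))\sum_{j\in S}w_j\,\mathcal C(S\setminus j)$.

Let $F(v,b)=[\lambda^{n+1}]V_{n+1}([n])$. The oracle and (F3) compute $F(v,ve^v)$ for $v\in[1,2]$. This function is holomorphic and bounded for $|v|<3$, since $3e^3<61$. Lemma EC.6 therefore computes its derivative at $v=-1$. The derivative of $ve^v$ vanishes there, so the result is
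$$\partial_vF(-1,-1/e)=\mathcal C([n])\big|_{b=-1/e}=\mathcal R(w)\prod_jw_j.$$

With Poisson arrivals, (EC.7) is replaced by the corresponding differential equation. The same bounds hold, and (EC.8) holds with $t^{|S|+1}/(|S|+1)!$ in place of the binomial coefficient. The result changes only by a known factor. ∎

We use the following properties of $W$ (Corless et al. 1996).

- The function $\psi$ is holomorphic off $(-\infty,0]$.
- For $a<0$, it continues from above to the disc $|y-a|\le|a|/2$. Values near negative numbers will refer to this continuation.
- On these domains, $|\psi(y)|$ is at most a constant times $1+|y|^{-1/2}$.
- The function $z\psi(z^2)$, defined for $\mathrm{Re}\,z>0$, extends holomorphically to $|z|^2<1/e$. Its value at zero is $\sqrt{e/2}$.

**Proof of Theorem 3.** An instance of numerical three-dimensional matching consists of three lists of $m$ positive integers and a target. A solution partitions the entries into triples, each with one entry from every list and with sum equal to the target. Counting solutions is #P-hard even when the integers are polynomially bounded and the first list has distinct entries (Bosboom et al. 2020, Theorem 2.4). Labeling equal entries multiplies the count by a known product of factorials. Let $\mathcal N$ be the labeled count.

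*Step 1: encoding.* Use $n=3m$ products, one for each entry. Let $d_j$ be the entry, with the target subtracted in the third list. Let $\beta_j$ equal $1$, $3$ or $-4$ according to the list. Fix a rational constant $0<c\le1/5$, specified in Step 3, and put
$$y_0=\frac{c}{4+4\sum_j|d_j|},\qquad a_j=c\beta_j+yd_j,\qquad y\in[y_0/2,y_0].$$

Then $|a_j|\le1$. We have $a(S)=0$ exactly when $\beta(S)=d(S)=0$, and otherwise $|a(S)|\ge y_0/2$. A nonempty zero-sum set has at least three elements. It has exactly three only if it is a valid triple.

A permutation therefore has at most $m$ zero partial sums $a(S_k^\pi)$. It has exactly $m$ if and only if it lists the triples of a solution consecutively.

*Step 2: selecting those permutations.* Define
$$H_y(z)=z^m\sum_\pi\prod_{k=1}^n\psi\big(a(S_k^\pi)+kz^2\big).$$
For $z\in[15,16]$, this is $z^m\mathcal R(a+z^2\mathbf 1)$, which Lemma EC.7 computes. The function $H_y$ is holomorphic on $|z-15|<1$ and on the open first quadrant.

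It also extends holomorphically to the disc $|z|^2<y_0/(4n)$. On that disc, factors with nonzero partial sums are regular. Each of the at most $m$ remaining factors has a simple pole at zero, and $z^m$ cancels these poles.

Take a chain of discs from $15$ to the ray $\arg z=\pi/4$, down that ray with geometrically decreasing radii, and then to zero. It needs only $O(\log(n/y_0))$ discs. We can keep it inside the small disc or at inverse-polynomial distance from all singularities, so $H_y$ is bounded along it. Lemma EC.6 computes
$$H_y(0)=m!\,\prod_{l=1}^m\sqrt{\frac e{6l}}\ \cdot Z(y),\qquad Z(y)=\sum_{\text{solutions}}\ \prod_{\text{triples }\{j,j',j''\}}\Theta(a_j,a_{j'},a_{j''}).$$
Here $\Theta$ is the sum of $\psi(\text{first})\,\psi(-\text{last})$ over the six orderings of a triple. Indeed, "first" and "$-$last" are the two nonzero partial sums of a zero-sum triple.

*Step 3: making all solutions count equally.* The displayed formula for $Z$ is holomorphic and bounded for $|y|<2y_0$, because its arguments stay within $c/2$ of $\pm c$, $\pm3c$ or $\pm4c$. We can compute $Z$ on $[y_0/2,y_0]$. A third application of Lemma EC.6 therefore computes
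$$Z(0)=\mathcal N\,\Theta(c,3c,-4c)^m.$$

It remains to choose $c$ so that this last factor is nonzero. As $y\downarrow0$, we have $\psi(y)\sim\sqrt{e/(2y)}$ and $\psi(-y)\sim-\mathrm i\sqrt{e/(2y)}$. Hence, as $c\downarrow0$,
$$\sqrt{\frac{2c}e}\,\Theta(c,3c,-4c)\longrightarrow-\frac{\mathrm i}{\sqrt3}-\frac{\mathrm i}{\sqrt3}+\frac12-\frac12+\frac1{2\sqrt3}-\frac1{2\sqrt3}=-\frac{2\mathrm i}{\sqrt3}\ne0.$$
Fix $c$, independently of the instance, so small that $\Theta(c,3c,-4c)\ne0$. Division and rounding recover $\mathcal N$.

The three nested continuations each increase the required precision polynomially, so the whole reduction runs in polynomial time. ∎
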